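# Clustering a GMM with a Uniform Background at the Bayes Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact clustering of data drawn from isotropic Gaussians together with a uniform background. Liu and Barbu proved that robust loss minimization succeeds in this model when the background is very diffuse, the means are far apart and no cluster is rare. We replace these conditions by a single quantity, the expected number $\mathcal E$ of mistakes of the Bayes classifier that knows all parameters. Fix $\gamma>0$, and suppose that the dimension is $O(\log n)$ and each cluster has expected size at least $n^\gamma$. We give a polynomial-time algorithm that clusters all $n$ points correctly with probability $e^{-\mathcal E}-o(1)$, and show that no algorithm does asymptotically better on any such instance. The number of clusters, their weights and their variances are unknown, and there may be $n^{1-\gamma}$ clusters. A second theorem covers all higher dimensions and clusters of logarithmic size when $\mathcal E$ is exponentially small in the dimension. We also derive the sharp threshold for the background radius.

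## 1 Introduction

In tasks such as object detection, a minority of the observations (the *positives*) form groups, and the rest (the *negatives*) are clutter. Liu and Barbu [1] describe such data by a Gaussian mixture model with uniform background (GMMUB). It has $k$ components $\mathcal N(\mu_j,\sigma_j^2I_d)$ with weights $\pi_j$, and one component that is uniform on a ball of radius $D\sqrt d$.

Their algorithm, CRLM, uses a bandwidth $\sigma_{\max}$. With their loss constant $G=4$, their main theorem assumes that

- **A1:** the balls $B(\mu_j,4\sigma_{\max}\sqrt d)$ lie inside the background ball;
- **A2:** the means are more than $4\sigma_{\max}\sqrt d$ apart;
- **A3:** $\sigma_{\max}>2\sigma_j$ for all $j$.

Under a further weight condition, it asserts exact clustering with probability at least
$$1-2nk\,e^{-n\min_jW_j^2/32}-nk(4\sigma_{\max}/D)^d-2ne^{-9d/8},\tag{1}$$
where $0<W_j\le4\pi_j$. For (1) to be positive, one needs $d>\frac89\log n$, $n\pi_j>\sqrt n$ and $D>8\sigma_j(nk)^{1/d}$.

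These conditions are far from necessary. The contributions of this paper are as follows.

- **A weaker hypothesis.** For any fixed $\gamma>0$, exact clustering takes polynomial time if $d\ge\gamma\log n$, $\mathcal E\le e^{-\gamma d}$ and $n\pi_j\ge64\log n$ (Theorem 1). This theorem covers the whole range where (1) is positive (Corollary 1).
- **The optimal success probability.** If $1\le d\le\gamma^{-1}\log n$ and $n\pi_j\ge n^\gamma$, the best possible probability of exact clustering is $e^{-\mathcal E}+o(1)$ on every instance. It is attained in polynomial time (Theorem 2). No separation is assumed, and clusters may be nested inside one another.
- **Explicit thresholds.** For $d$ of order $\log n$, the factor $8$ in the condition on $D$ is replaced by its optimal value (Corollary 2). For equal weights and $d=10\log n$, that value is below $1.34$.

## 2 Related Work

Modeling outliers by a uniform component goes back to Banfield and Raftery [2]. Coretto and Hennig [3] prove consistency of a related likelihood estimator. Zhou, Gallivan and Barbu [4] speed up CRLM by subsampling. They assume random centers and a Gaussian background, and their bound needs $d>256\log n$. Dmitriev et al. [5] allow many adversarial outliers, but return a list of means rather than a clustering.

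Without a background, Arora and Kannan [6] cluster by distances. Separation of order $\sqrt{\log k}$ is statistically optimal for parameter learning [7, 8]. Liu and Li [9] nearly reach it in polynomial time, for a common variance and a sample size that is a large polynomial in $kd$.

Sharp constants are known in narrower settings. For a common variance, a semidefinite program attains the exact recovery threshold in every dimension [10], for up to $c\log n$ balanced clusters [11]. Dreveton et al. [12] express optimal error exponents through Chernoff information. Closest in spirit is the work of Romanov, Bendory and Ordentlich [13]. For random centers, equal weights and a known common variance, they show that the centers can be learned at the labeled rate below channel capacity.

| Method | Background | Variances | Main restriction | Sharpness |
|---|---|---|---|---|
| CRLM [1] | uniform | unequal | A1–A3, $n\pi_j>\sqrt n$ | sufficient condition |
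| SCRLM [4] | Gaussian | unequal | random centers | sufficient condition |
| Implicit moments [9] | none | common | $n\ge(kd)^C$ | nearly optimal order |
| SDP [10, 11] | none | common | $k\le c\log n$ | minimax threshold |
| Net search [13] | none | common, known | random centers | threshold for estimation |
| Theorem 2 | uniform, or any known | unequal, unknown | $d=O(\log n)$, $n\pi_j\ge n^\gamma$ | success probability on each instance |

Some restriction on $d$ appears unavoidable. Low-degree lower bounds indicate a gap between statistical and efficient clustering when $d$ and $k$ are powers of $n$ [14].

Several ingredients below are borrowed. The truncated quadratic loss is from [1], and subsampling of candidates is from [4]. Means of small subsets are used as candidates in [15]. Our acceptance rule resembles greedy facility location [16], and our use of isoperimetry resembles the blowing-up method [17]. Processing small balls first is an idea of [6]. A coarse search followed by plug-in classification appears in [13], among other places.

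## 3 Formulation and Algorithm

The pairs $(x_i,z_i)$, $i\le n$, are independent, and the hidden label $z_i$ equals $j\in\{0,\dots,k\}$ with probability $\pi_j$. Given $z_i=j$, the point $x_i$ has density $\varphi_j$. Here $\varphi_0$ is uniform on $B(0,D\sqrt d)$, and $\varphi_j$ is the $\mathcal N(\mu_j,\sigma_j^2I_d)$ density for $j\ge1$. Put
$$m_j=n\pi_j,\qquad f_j=m_j\varphi_j,\qquad S_j=\{i:z_i=j\}.$$
The *clusters* are the components $j\ge1$. A clustering is *exact* if it returns $S_0$ and the partition of the other points into the sets $S_j$.

The algorithms receive a number $\gamma\in(0,1]$ and an *envelope*, which is a function $b\ge f_0$. Section 4.2 obtains an envelope from the data. It also fixes the constants $H,\eta,s,M,K,L$, which depend only on $\gamma$.

### 3.1 Robust Loss Functions

For a triple $g=(m,\mu,\sigma)$, let $\varphi$ be the $\mathcal N(\mu,\sigma^2I_d)$ density and $B_g=B(\mu,2H\sigma\sqrt d)$. We call $m$ the *mass* of $g$. The *score* of $g$ is
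$$a_g(x)=\tfrac1d\log\big(m^{1+\eta}\varphi(x)\big)\ \text{ on }B_g,\qquad a_g(x)=-\infty\ \text{ elsewhere}.$$
On $B_g$, this is $-\frac12$ times the robust loss of [1] with $G=4H^2$, plus an offset depending on $m$ and $\sigma$. The exponent $1+\eta$ makes a whole cluster score better than its fragments.

The *fit* of a finite set $Y$ consists of its mean $\mu$ and $\sigma^2=\sum_{x\in Y}\|x-\mu\|^2/(d(|Y|-1))$. Fix $n_0\le n$. A *candidate* is a triple in which $(\mu,\sigma)$ is the fit of $s$ of the first $n_0$ observations, and $m\in[M,n]$ is a power of two.

### 3.2 Selecting Candidates in One Sweep

**Algorithm 1 (Sweep).** The input is a level $u_i$ for each observation. Visit the candidates $g=(m,\mu,\sigma)$ in decreasing order of their peak $a_g(\mu)$.

1. Form $T_g=\{i:a_g(x_i)>u_i+L\}$.
2. If $|T_g|\ge m/2$, *accept* $g$ and set $u_i\leftarrow a_g(x_i)$ for all $i\in T_g$.

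### 3.3 Finding Multiple Clusters

One sweep can accept spurious candidates, assembled from pieces of many clusters, and these can hide true clusters. We therefore repeat the sweep, each time starting slightly below the scores just obtained.

**Algorithm 2 (Iterated sweeps).**

1. Set $\beta_i=\frac1d\log b(x_i)+\gamma/4$ and $v_i=-\infty$.
2. Repeat $\lceil3\log n\rceil+1$ times: run Algorithm 1 from $u_i=\max(\beta_i,v_i-K)$, then set $v_i=\max_ga_g(x_i)$ over the candidates accepted in that sweep.
3. Declare $i$ negative if $v_i\le\beta_i$. Label every other $i$ by the set of candidates accepted in the last sweep that satisfy $a_g(x_i)\ge v_i-\gamma/8$.

### 3.4 Finding Clusters in Small Dimension

When $d/\log n$ is small we use a different procedure. Let $M_0=n^{\gamma/2}$, and let $p=p(\gamma)$ be the integer fixed in the proof of Proposition 3. A *seed* is a ball $V=B(x_i,\|x_i-x_{i'}\|)$ with $i\ne i'$. Its *level* is $\lambda=M_0/\mathrm{Vol}(V)$.

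**Algorithm 3 (Ball growing).** Set $F=b$ and visit the seeds in increasing order of radius.

1. Call an observation $x$ *eligible* if $F(x)\le\lambda n^{-\gamma/8}$. Skip the seed if it contains fewer than $M_0$ eligible points.
2. Keep tripling its radius as long as doing so multiplies the number of eligible points by at least $5/4$. Then triple it $p$ more times.
3. Fit $(\mu,\sigma)$ to the set $Y$ of eligible points in the resulting ball. Store $\hat f=|Y|\varphi\,1_{B(\mu,6\sigma\sqrt{\log n})}$ and set $F\leftarrow\max(F,\hat f)$.

Finally, assign each observation to the largest of $b$ and the stored functions.

## 4 Main Results

### 4.1 Notations

- $\omega(y_0,\dots,y_k)=\sum_jy_j-\max_jy_j$ for $y_j\ge0$. This function is homogeneous and nondecreasing in each argument.
- $\mathcal E(b)=\int\omega(b,f_1,\dots,f_k)\,dx$ and $\mathcal E=\mathcal E(f_0)$. Thus $\mathcal E/n$ is the Bayes error.
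- $B_j=B(\mu_j,H\sigma_j\sqrt d)$ and $a_j=\frac1d\log(m_j^{1+\eta}\varphi_j)$ for $j\ge1$.
- $w_i=a_{z_i}(x_i)$ is the true score of a positive.
- A triple $(m,\mu,\sigma)$ is *$r$-close* to cluster $j$ if
$$\|\mu-\mu_j\|\le r\sigma_j\sqrt d,\qquad|\log(\sigma/\sigma_j)|\le r,\qquad|\log(m/m_j)|\le rd.$$
- $\psi(t)=t-1-\log t$.

Limits are taken as $n\to\infty$ along arbitrary sequences of models. We use the Chernoff bound $P(\chi_d^2\ge td)\le e^{-d\psi(t)/2}$ for $t\ge1$, and its lower-tail analogue for $t\le1$. For $t\ge6$ the bound is at most $e^{-td/4}$.

### 4.2 Assumptions

**O: Small overlap.** We have $d\ge\gamma\log n$, and a deterministic function $\bar b\ge f_0$ satisfies $\mathcal E(\bar b)\le e^{-\gamma d}$.

**I: Information on the background.** One of the following holds.

- (a) $f_0$ is known.
- (b) $\pi_0\ge\gamma$, and with probability $1-o(1)$ all observations lie in the background ball.

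In case (a), take $b=\bar b=f_0$. Theorems 1 and 2 then hold for any background density, and also for $\pi_0=0$.

In case (b), neither $D$ nor $\pi_0$ is needed. Let $\hat V$ be the volume of $B(0,\max_i\|x_i\|)$. With probability $1-o(1)$, its ratio to the volume of the background ball lies in $[1-n^{-1/2},1]$. Then $b=(n/\hat V)1_{B(0,D\sqrt d)}$ satisfies
$$f_0\le b\le\bar b:=(2/\gamma)f_0,\qquad\mathcal E(\bar b)\le(2/\gamma)\mathcal E.\tag{2}$$
The algorithms evaluate $b$ only at the observations, where it equals the computable constant $n/\hat V$.

We now fix the constants. Let $H^2=8/\gamma$, and take $\eta$ and $\kappa(\cdot)\le\gamma/8$ from Lemma 3 in the Appendix. Define, in order,
$$r_2=\frac{\gamma}{144H^2},\quad\kappa_2=\kappa(r_2),\quad r_1=\frac{\kappa_2}{36H^2},\quad\kappa_1=\min\Big(\kappa(r_1),\frac{\kappa_2}8\Big),\quad r_0=\frac{\kappa_1}{18H^2},$$
$$K=\kappa_2/2,\qquad L=\kappa_1/2,\qquad Q=1+2H^2/L,\qquad\delta=1/(256Q).$$
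Then $r_0\le r_1\le r_2$. The integers $s$ and $M$ are chosen in the proof of Proposition 1.

The analysis uses four conditions on the sample.

**C1: Concentration and margin.** Let $A=e^{\gamma d/2}$. Every positive $i\in S_j$ has $x_i\in B_j$, $f_j(x_i)>A\bar b(x_i)$, and $f_j(x_i)>Af_l(x_i)$ for all clusters $l\ne j$. Every negative has $f_0(x_i)>Af_l(x_i)$ for all clusters $l$.

**C2: Sizes.** Every cluster has $\frac34m_j\le|S_j|\le2m_j$.

**C3: Good candidates.** Every cluster $j$ has an $r_0$-close candidate $g_j$ of mass at most $m_j$.

**C4: Few exceptions.** Every candidate $g$, of mass $m$, satisfies the following.

- At most $\delta m$ negatives have $a_g(x_i)\ge\frac1d\log f_0(x_i)+\gamma/4$.
- For $q=1,2$: if $g$ is $r_q$-close to no cluster, at most $\delta m$ positives have $a_g(x_i)\ge w_i-\kappa_q$.

**Proposition 1.** *Assume O, that $d$ is large in terms of $\gamma$, and that $n_0\pi_j\ge2M$ for all clusters. Then C1–C4 hold with probability at least $1-11e^{-\gamma d/2}-3\sum_{j\ge1}e^{-n_0\pi_j/32}$.*

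All propositions are proved in the Appendix.

### 4.3 Theoretical Guarantees

**Proposition 2.** *In the setting of Proposition 1, if C1–C4 hold and $f_0\le b\le\bar b$, then Algorithm 2 is exact.*

**Theorem 1.** *For every $\gamma\in(0,1]$ there is a constant $C$ such that, under Assumption O, Algorithm 2 is exact with probability at least*
$$P(f_0\le b\le\bar b)-Ce^{-\gamma d/2}-C\sum_{j=1}^ke^{-n_0\pi_j/32}.$$
*The envelope $b$ may depend on the data.*

*Proof.* For large $C$ the bound is trivial unless the hypotheses of Proposition 1 hold. In that case combine Propositions 1 and 2. ∎

The next proposition handles the remaining dimensions.

**Proposition 3.** *For every $\gamma\in(0,1]$ there is $\alpha(\gamma)>0$ with the following property. Suppose that $d\le\alpha\log n$, $\mathcal E(\bar b)\le n^{-\gamma}$, $m_j\ge n^\gamma$ for all clusters, and $P(f_0\le b\le\bar b)\to1$. Then Algorithm 3 is exact with probability $1-o(1)$.*

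Both results need some slack in the overlap. Running them on a subsample creates this slack and gives an optimal guarantee.

**Theorem 2.** *Fix $\gamma\in(0,1]$ and suppose that $m_j\ge n^\gamma$ for all clusters.*

1. *Every algorithm, even one given all the parameters, is exact with probability at most $e^{-\mathcal E}+o(1)$.*
2. *If $d\le\gamma^{-1}\log n$ and Assumption I holds, a polynomial-time algorithm is exact with probability at least $e^{-\mathcal E}-o(1)$. In case I(b), its only inputs are the data and $\gamma$.*

*Proof.* Let $N=\lceil n^{1-\gamma/2}\rceil$.

(1) Reveal the labels of the first $N$ points. Every cluster occurs among them, except with probability at most $k\exp(-n^{\gamma/2})=o(1)$. On that event, an exact clustering determines the other $n-N$ labels. These are conditionally independent given the data, so the best rule for guessing all of them is the pointwise Bayes rule. It succeeds with probability
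$$(1-\mathcal E/n)^{n-N}\le e^{-\mathcal E(1-N/n)}\le e^{-\mathcal E}+o(1).$$

(2) We may assume $\mathcal E\le\log n$, since otherwise the claim is trivial. Treat the first $N$ points as a training sample. This multiplies every $f_j$, and hence the overlap, by $N/n$. By (2), the training overlap with its envelope is at most $n^{-\gamma/3}$ for large $n$. The expected training cluster sizes are at least $n^{\gamma/2}$.

If $d\le\alpha(\gamma/3)\log N$, apply Proposition 3 with parameter $\gamma/3$. Otherwise apply Theorem 1 with $n_0=N$ and parameter $\min(\alpha(\gamma/3),\gamma^2/3)$. In both cases the training sample is clustered exactly with probability $1-o(1)$.

Fit each training cluster, and give it a mass equal to $n/N$ times its size. By binomial and chi-square bounds for the true training clusters, all these triples are $n^{-\gamma/5}$-close to the truth, except with probability $O(k\exp(-cn^{\gamma/10}))$.

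For the rest of this proof, use $H^2=9\max(1,d^{-1}\log n)$ in the balls $B_j$ and $B_g$. Let $\hat f_j=m\varphi1_{B_g}$ for the $j$th fitted triple $g$. By Lemma 2 with $\eta=0$, there is $\xi=o(1)$ such that
$$\hat f_j\le e^\xi f_j\ \text{ everywhere},\qquad\hat f_j\ge e^{-\xi}f_j\ \text{ on }B_j.$$

In case I(a), put $\hat f_0=f_0$. In case I(b), let $\hat f_0$ equal $nN_0/(N\hat V)$ on the background ball and zero outside it. Here $N_0$ is the number of training negatives and $\hat V$ is computed from the training sample. As before, only this constant value is needed to run the algorithm. With probability $1-o(1)$ we have $e^{-\xi}f_0\le\hat f_0\le e^\xi f_0$, after enlarging $\xi=o(1)$.

Label each remaining point by $\hat z(x)=\arg\max_j\hat f_j(x)$. Given a training sample with the above properties, errors are independent and each has probability $y/n$, where
$$y=\int\sum_{j\ne\hat z(x)}f_j\le\sum_{j\ge1}\int_{B_j^c}f_j+e^\xi\int\omega(\hat f_0,\dots,\hat f_k)\le\frac1n+e^{2\xi}\mathcal E.$$
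No error occurs with probability at least $(1-y/n)^n\ge e^{-\mathcal E}-o(1)$. ∎

We next check that Theorem 1 covers the setting of [1], using the same bandwidth input.

**Corollary 1.** *Suppose that the hypotheses of the main theorem of [1] hold with $G=4$ and that (1) is positive. Then Algorithm 2, with $\gamma=0.07$, $n_0=n$ and the constant envelope $b=1/\mathrm{Vol}\,B(0,4\sigma_{\max}\sqrt d)$, is exact with probability $1-o(1)$.*

*Proof.* Positivity of (1) gives $m_j>\sqrt n$, $f_0\le b$ and $2n<e^{9d/8}$. The balls $B(\mu_j,1.2\sigma_{\max}\sqrt d)$ are disjoint by A2. Bound $\omega$ by omitting $f_j$ from the sum on the $j$th ball, and omitting $b$ outside these balls. Using A3,
$$\mathcal E(b)\le nP(\chi_d^2>5.76d)+k(0.3)^d\le2ne^{-1.2d}\le e^{-0.075d}.$$
Apply Theorem 1 with $\bar b=b$. ∎

For explicit thresholds, define $t_j\ge1$ by $\psi(t_j)=\frac2d\log(km_j)$, and put
$$D_j^*=\sigma_j\sqrt{t_j}\,(nk)^{1/d},\qquad\rho_{jl}=\frac{\|\mu_j-\mu_l\|^2}{4(\sigma_j^2+\sigma_l^2)}+\frac d2\log\frac{\sigma_j^2+\sigma_l^2}{2\sigma_j\sigma_l}.$$

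**Corollary 2.** *Fix $\gamma,\varepsilon\in(0,1)$ and let $d\ge\gamma\log n$.*

*(a) Assume I and $m_j\ge64\log n$. Suppose that $D\ge(1+\varepsilon)D_j^*$ for every cluster, and that $\rho_{jl}\ge\log(k^2\sqrt{m_jm_l})+\varepsilon d$ for every pair of clusters. Then a polynomial-time algorithm is exact with probability $1-o(1)$.*

*(b) Assume $d\le\gamma^{-1}\log n$, $m_j\ge n^\gamma$ and $\pi_0\ge\gamma$. Every algorithm is exact with probability $o(1)$ in each of these cases:*

- *for every cluster, $D\le(1-\varepsilon)D_j^*$ and $B(\mu_j,\sigma_j\sqrt{t_jd})$ lies in the background ball;*
- *two clusters with equal weights and variances have $\|\mu_j-\mu_l\|^2\le8(1-\varepsilon)\sigma_j^2\log m_j$.*

For equal weights and variances, and $d$ of order $\log n$, the conditions on $D$ match for every $k$. The separation conditions match when $k=n^{o(1)}$.

*Proof.* We use
$$\sum_{j\ge1}\min(y_0,y_j)\le\omega(y)\le\sum_{j<l}\min(y_j,y_l).$$

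(a) Split space at the ball $B(\mu_j,\sigma_j\sqrt{(1+\varepsilon)t_jd})$. Since $\psi((1+\varepsilon)t_j)\ge\psi(t_j)+\psi(1+\varepsilon)$,
$$\int\min(f_0,f_j)\le k^{-1}(1+\varepsilon)^{-d/2}+k^{-1}e^{-d\psi(1+\varepsilon)/2}.$$
Also, $\int\min(f_j,f_l)\le\int\sqrt{f_jf_l}=\sqrt{m_jm_l}\,e^{-\rho_{jl}}\le k^{-2}e^{-\varepsilon d}$. Hence $\mathcal E\le3e^{-c(\varepsilon)d}$. Apply (2) and Theorem 1 with $n_0=n$ and a smaller parameter.

(b) By Theorem 2(1), it suffices to show that $\mathcal E\to\infty$. In the first case, the $t_j$ lie in a compact subset of $(1,\infty)$. Fix a small $\varepsilon'\le\varepsilon$ such that $t_j'=(1-\varepsilon')t_j>1$ and $\psi(t_j)-\psi(t_j')\ge c>0$. On $V_j=B(\mu_j,\sigma_j\sqrt{t_j'd})$, the volume formula and Stirling's formula give
$$f_0\,\mathrm{Vol}(V_j)\ge\frac\gamma k(1-\varepsilon)^{-d/2},\qquad f_j\,\mathrm{Vol}(V_j)\ge\frac{m_je^{-d\psi(t_j')/2}}{C\sqrt d}\ge\frac{e^{cd/2}}{Ck\sqrt d}.$$
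So $\sum_j\int\min(f_0,f_j)\to\infty$. In the second case, $\mathcal E\ge\int\min(f_j,f_l)=2m_j\Phi(-\|\mu_j-\mu_l\|/2\sigma_j)\to\infty$, where $\Phi$ is the standard normal distribution function. ∎

### 4.4 Computational Complexity

We count arithmetic operations on real numbers. Algorithm 2 makes $O(\log n)$ sweeps through $O(n_0^s\log n)$ candidates, at a total cost of $O(n_0^s\,nd\log^2n)$. The exponent $s$ depends on $\gamma$ but not on $k$. If the cluster weights are bounded below, $n_0=\lceil\log n\rceil$ suffices in Theorem 1. The cost is then $nd(\log n)^{O(1)}$, compared with $O(kn^2d)$ for CRLM. Algorithm 3 costs $O(n^3d\log n)$.

## 5 Conclusion and Future Work

Up to logarithmic dimension, and for clusters of polynomial size, the Bayes error alone determines the best probability of clustering a GMMUB exactly. Unknown cluster parameters and polynomial running time cost nothing in the limit.

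Two limitations remain. For $d\gg\log n$, Theorem 1 is only a sufficient condition, and without a background the results of [6, 10, 11] can allow smaller separation there. Also, the constant $s$ produced by the proof is very large. We report no experiments and make no claim of practical speed. A practical algorithm with the guarantee of Theorem 2 is an open problem.

## Appendix A: Proofs

We cite two inequalities for the measure $P=\mathcal N(\mu,\sigma^2I_d)$.

- **Isoperimetry [18].** If $E^+$ is the closed $t\sigma$-neighborhood of a Borel set $E$, then $\Phi^{-1}(P(E^+))\ge\Phi^{-1}(P(E))+t$. Since $\Phi(-y-t)\le e^{-t^2/2}\Phi(-y)$ for $y\ge0$,
$$P(E^+)\le\tfrac12\ \Longrightarrow\ P(E)\le e^{-t^2/2}P(E^+).\tag{3}$$
- **Dilation [19, 20].** As for every log-concave probability measure, for all $x$ and $r$,
$$1-P(B(x,3r))\le\big(1-P(B(x,r))\big)^2.\tag{4}$$

**Lemma 1.** *For any $A\ge1$ and $\bar b\ge f_0$, the margin inequalities of C1 hold for all observations with probability at least $1-4A\mathcal E(\bar b)$.*

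*Proof.* For a nonnegative vector $y$,
$$\sum_jy_j1\{y_j\le A\max_{l\ne j}y_l\}\le(1+A)\omega(y).$$
Indeed, a largest entry contributes at most $A\omega(y)$, and the others sum to $\omega(y)$. Integrate this for $(\bar b,f_1,\dots,f_k)$ to bound the expected number of violating positives. Integrate it for $(f_0,f_1,\dots,f_k)$ to bound that of violating negatives. ∎

**Lemma 2.** *Let $H\ge2$, $\eta\in[0,1]$ and $r\le1/10$. If $g$ is $r$-close to cluster $j$, then $B_j\subset B_g$ and $|a_g-a_j|\le9H^2r$ on $B_g$.*

*Proof.* The inclusion follows from $(H+r)e^r\le2H$. For $x\in B_g$, let $y=\|x-\mu\|/(\sigma\sqrt d)\le2H$ and $y'=\|x-\mu_j\|/(\sigma_j\sqrt d)$. Then $|y-y'|\le2H(e^r-1)+r\le3Hr$, so $y+y'\le5H$. Therefore
$$|a_g-a_j|\le(1+\eta)r+r+\tfrac12|y^2-y'^2|\le3r+7.5H^2r\le9H^2r.\qquad∎$$

The next lemma is the central one. A triple that resembles no cluster can compete for only an exponentially small fraction of the points its mass calls for, however many clusters it draws from.

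**Lemma 3.** *Let $H^2=8/\gamma$. There are $\eta\in(0,\gamma^2/16]$ and a function $\kappa:(0,1]\to(0,\gamma/8]$, depending only on $\gamma$, with the following property. Assume O, that $m_j\ge1$ for all clusters, and that $d$ is large in terms of $\gamma$ and $r$. If $g=(m,\mu,\sigma)$ has $1\le m\le n$ and is $r$-close to no cluster, then*
$$\sum_{j\ge1}\int_{E_j}f_j\le me^{-\kappa(r)d},\qquad\text{where }E_j=\{x\in B_j:a_g(x)\ge a_j(x)-\kappa(r)\}.$$

*Proof.* Put $\Lambda=\exp(1+1/\gamma+H^2/2)$. Choose $h\in(0,1]$ with
$$H\Lambda h+\Lambda^2h^2/2+2Hh\le\gamma/4.$$
Set $\eta=\min(\gamma^2/16,\gamma h^2/8)$, and require $\kappa=\kappa(r)\le h^2/8$. Note that $E_j\subset B_g$. Since $m/m_j\le n\le e^{d/\gamma}$, on $E_j$ we have
$$f_j\le e^{\kappa d}(m/m_j)^\eta\,m\varphi\le e^{h^2d/4}m\varphi.\tag{5}$$

*Step 1: points of low intensity.* Let $A_j=\{x\in E_j:f_j\ge e^{-\gamma d/4}m\varphi\}$. Any subfamily of the $f_j$ sums to at most its maximum plus $\omega(\bar b,f_1,\dots,f_k)$. Hence
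$$\sum_j\int_{E_j\setminus A_j}f_j\le me^{-\gamma d/4}+\mathcal E(\bar b)\le2me^{-\gamma d/4}.$$

*Step 2: the enlarged sets are nearly disjoint.* Let $x\in A_j$. Since $x\in B_j$, inequality (5) gives $m_j\sigma_j^{-d}e^{-H^2d/2}\le e^dm\sigma^{-d}$. Thus $\sigma/\sigma_j\le\Lambda$. If $\|y-x\|\le h\sigma\sqrt d$, it follows that
$$\log\frac{\varphi_j(x)}{\varphi_j(y)}\le d\Big(H\Lambda h+\frac{\Lambda^2h^2}2\Big),\qquad\log\frac{\varphi(y)}{\varphi(x)}\le2Hhd.$$
So $f_j\ge e^{-\gamma d/2}m\varphi$ on the $h\sigma\sqrt d$-neighborhood $A_j^+$ of $A_j$.

At a point lying in $q$ of these neighborhoods, $\omega\ge(q-1)e^{-\gamma d/2}m\varphi$. Let $P$ be the measure with density $\varphi$. Integrating gives
$$\sum_jP(A_j^+)\le1+e^{\gamma d/2}\mathcal E(\bar b)/m\le3/2.$$
At most two indices therefore have $P(A_j^+)>1/2$. By (3) and (5), the sum of $\int_{A_j}f_j$ over all other indices is at most
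$$e^{h^2d/4}m\cdot\tfrac32e^{-h^2d/2}=\tfrac32me^{-h^2d/4}.$$

*Step 3: the remaining indices.* For $t\in[0,1]$, we have $1_{E_j}\le\big(e^{\kappa d}(m/m_j)^{1+\eta}\varphi/\varphi_j\big)^t$. Thus
$$\int_{E_j}f_j\le me^{\kappa d}J_t,\qquad J_t=(m/m_j)^{t(1+\eta)-1}\int\varphi^t\varphi_j^{1-t}.$$
If $m>e^{rd}m_j$, then $J_0\le e^{-rd}$. If $m<e^{-rd}m_j$, then $J_1\le e^{-\eta rd}$. Otherwise take $t=1/(1+\eta)$ and $\nu=(1-t)\sigma^2+t\sigma_j^2$. Gaussian integration gives
$$-\frac1d\log J_t=\frac{t(1-t)\|\mu-\mu_j\|^2}{2d\nu}+\frac12\log\frac{\nu}{\sigma^{2(1-t)}\sigma_j^{2t}}.$$
The last term is a nonnegative convex function of $\log(\sigma/\sigma_j)$ that vanishes only at zero. It is therefore bounded away from zero when $|\log(\sigma/\sigma_j)|>r$. In the only case left, $\|\mu-\mu_j\|>r\sigma_j\sqrt d$ and $\nu\le e^2\sigma_j^2$, so the first term is at least $t(1-t)r^2/(2e^2)$.

In every case, some $J_t$ is at most $e^{-cd}$ with $c=c(\gamma,r)>0$. The three steps bound the total by
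$$m\big(2e^{-\gamma d/4}+\tfrac32e^{-h^2d/4}+2e^{(\kappa-c)d}\big).$$
Take $\kappa=\min(\gamma/8,h^2/8,c/3)$ and $d$ large. ∎

**Proof of Proposition 1.** Note that $k\le n\le e^{d/\gamma}$.

*C1.* Some positive falls outside its ball with probability at most $ne^{-H^2d/4}\le e^{-d}$. By Lemma 1, the margins fail with probability at most $4e^{-\gamma d/2}$.

*C2 and C3.* By Chernoff's bounds, outside an event of probability $3\sum_je^{-n_0\pi_j/32}$, C2 holds and each cluster has at least $M$ of the first $n_0$ points. We will take $M\ge s$.

Condition on the labels and fit the first $s$ points of cluster $j$. Then
$$s\|\mu-\mu_j\|^2/\sigma_j^2\sim\chi^2_d,\qquad(s-1)d\,\sigma^2/\sigma_j^2\sim\chi^2_{(s-1)d}.$$
For $s$ large in terms of $\gamma$, the requirements of $r_0$-closeness on $\mu$ and $\sigma$ fail with probability at most $3e^{-(1+1/\gamma)d}$. Take as mass the power of two in $(m_j/2,m_j]$. It meets the third requirement once $r_0d\ge\log2$. A union bound over clusters costs $3e^{-d}$.

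*C4.* Fix the $s$ indices and the mass defining $g$, and condition on those $s$ observations. On C1, it suffices to count positives lying in their own balls. Among the other $n-s$ observations, each of the three counts is then binomial with mean at most $me^{-\kappa_1d}$. For positives this is Lemma 3. For negatives, the defining inequality implies $f_0\le e^{-\gamma d/4}n^\eta m\varphi\le e^{-\gamma d/8}m\varphi$.

A binomial variable with mean $\lambda$ reaches $y$ with probability at most $(e\lambda/y)^y$. So for large $d$, each count reaches $\delta m/2$ with probability at most
$$(2e^{1-\kappa_1d}/\delta)^{\delta m/2}\le e^{-\kappa_1\delta Md/4}.$$
Choose $M\ge\max\{2s/\delta,\ 4(s+2)/(\gamma\kappa_1\delta)\}$. The $s$ defining points then add at most $\delta m/2$ to each count. A union bound over at most $n^{s+1}$ candidates costs $3e^{-d}$. ∎

**Proof of Proposition 2.** Say *close* for $r_2$-close and *tight* for $r_1$-close. We have $0\le a_j-\frac1d\log f_j\le\gamma/16$. Lemma 2 and C1 give the following facts.

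- (P1) Every positive has $\beta_i<w_i-\gamma/4$.
- (P2) For $i\in S_j$, the error $|a_g(x_i)-w_i|$ is at most $\gamma/16$ if $g$ is close to $j$. It is at most $\kappa_2/4$ if $g$ is tight to $j$, and at most $L$ if $g=g_j$.
- (P3) If $g$ is close to $j$, then $a_g(x_i)<w_i-3\gamma/8$ for positives outside $S_j$, and $a_g(x_i)<\beta_i$ for negatives.

By (P2) and (P3), no candidate is close to two clusters.

Within one sweep, each $i$ belongs to $T_g$ for at most $Q$ accepted candidates. Indeed, after its first update, $u_i$ is within $2H^2$ of the current peak. Later peaks are no higher, and each update raises $u_i$ by more than $L$.

We use three further terms.

- Cluster $j$ is *served* in a sweep if a candidate tight to $j$ is accepted in it.
- An accepted candidate of mass $m$ is *attached* to $j$ if it is close to $j$ and $|T_g\cap S_j|\ge m/8$.
- An accepted candidate attached to no cluster is *stray*.

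In one sweep, the candidates attached to $j$ have total mass at most $8Q|S_j|\le16Qm_j$. Let $U_t$ be the sum of $m_j$ over the clusters not served in sweep $t$, and let $Z_t$ be the total stray mass in that sweep. No cluster is served at time $0$, so $U_0\le n$. Put $Z_0=U_{-1}=0$.

*Step 1: strays need unserved clusters.* If a cluster was served in sweep $t-1$, then throughout sweep $t$ its points have $u_i\ge w_i-\kappa_2/4-K>w_i-\kappa_2$. Let $g$ be stray in sweep $t$, with mass $m$.

If $g$ is close to no cluster, C4 shows that $T_g$ has at most $\delta m$ negatives and at most $\delta m$ points from clusters served in sweep $t-1$. If $g$ is close to $j$, then $T_g$ has fewer than $m/8$ points of $S_j$. By (P3), it then has no negatives and no points from other clusters served in sweep $t-1$.

Since $|T_g|\ge m/2$, in both cases at least $m/4$ points of $T_g$ come from clusters unserved in sweep $t-1$. There are at most $2U_{t-1}$ such points, each used at most $Q$ times. Therefore
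$$Z_t\le8QU_{t-1}.\tag{6}$$

*Step 2: unserved clusters need strays.* Suppose $j$ is not served in sweep $t$. Then $g_j$ was rejected. By C2, C3 and (P2), at its turn at least $m_j/4$ points of $S_j$ had
$$u_i\ge a_{g_j}(x_i)-L\ge w_i-\kappa_1.$$
By (P1), such a level exceeds $\beta_i$. It therefore has one of two forms.

- $u_i=a_g(x_i)$, with $g$ accepted in sweep $t$. Then $g$ is not tight to $j$, because $j$ is unserved.
- $u_i=a_g(x_i)-K$, with $g$ accepted in sweep $t-1$. Then $a_g(x_i)\ge w_i+K-\kappa_1>w_i+\kappa_2/4$, so $g$ is not tight to $j$ by (P2).

In both cases $a_g(x_i)\ge w_i-\kappa_1$, so by (P3) $g$ is close to no cluster other than $j$. Thus $g$ is tight to no cluster, and it is either attached to $j$ or stray. By C4, it accounts for at most $\delta m$ such points over all clusters together, where $m$ is its mass.

The candidates attached to $j$ in the two sweeps account for at most $32Q\delta m_j=m_j/8$ of the points. Strays therefore account for at least $m_j/8$. Summing over unserved clusters gives
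$$U_t\le8\delta(Z_t+Z_{t-1}).\tag{7}$$

*Step 3: contraction.* By (6) and (7), $U_t\le(U_{t-1}+U_{t-2})/4$. Induction gives $U_t\le n(2/3)^t$. Since each $m_j\ge1$, we get $U_t=0$ for $t\ge3\log n$. In the last sweep every cluster is thus served, and by (6) every accepted candidate is close to a cluster.

By (P3), negatives end with $v_i<\beta_i$. By (P1)–(P3), each positive $i\in S_j$ ends with $|v_i-w_i|\le\gamma/16$ and $v_i>\beta_i$. Moreover, an accepted $g$ satisfies $a_g(x_i)\ge v_i-\gamma/8$ exactly when it is close to $j$. So the labels are constant on each cluster and differ between clusters. ∎

**Proof of Proposition 3.** In this proof take $H^2=9d^{-1}\log n$, so that $B_j=B(\mu_j,3\sigma_j\sqrt{\log n})$. Let $\theta\le10^{-3}$ be a small constant depending on $\gamma$, specified below. Choose $p\ge1$ with $2^{-2^p}\le\theta$. Then choose $\varepsilon\le\gamma/16$ with
$$(24\cdot3^p+4)\sqrt\varepsilon\le\sqrt{\gamma/2},\tag{8}$$
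and set $\alpha=\varepsilon/20$. With probability $1-o(1)$, we have $f_0\le b\le\bar b$ and the following three events.

- (F1) C1 holds with these balls and $A=n^{\gamma/2}$. This follows from Lemma 1 and the chi-square bound.
- (F2) For each cluster $j$ and each ball $V$ obtained from a seed by at most $n$ triplings, the number of points of $S_j$ in $V$ differs from $\int_Vf_j$ by at most $\theta(\int_Vf_j+M_0)$. Also, each seed of level $\lambda$ contains fewer than $M_0$ points with $f_{z_i}(x_i)\le\lambda/4$.
- (F3) Uniformly in $j$, $|S_j|/m_j\to1$. Moreover, with $y_i=(x_i-\mu_j)/(\sigma_j\sqrt d)$, the averages over $S_j$ of $y_i$, $\|y_i\|^2$ and $\|y_i\|^4$ are $o(1)$ in norm, $1+o(1)$, and at most $4$.

For (F2), condition on the two points defining the seed. The last count has mean at most $M_0/4+\mathcal E$ over the other points. Chernoff's bound gives failure probability $O(e^{-c\theta^2M_0})$ for each count, and there are polynomially many counts. For (F3), use binomial and chi-square bounds. For the fourth moment, use $E\|y_i\|^4\le3$ and Hoeffding's inequality after truncating at $\|y_i\|^2\le9\log n$.

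Call $\hat f$ *accurate for $j$* if $\hat f\le n^{\gamma/16}f_j$ everywhere and $\hat f\ge n^{-\gamma/16}f_j$ on $B_j$. Suppose $Y$ consists of at least a $1-4\theta$ fraction of the points of cluster $j$. By (F3) and the Cauchy–Schwarz inequality, its fit with mass $|Y|$ is $C\sqrt\theta$-close to $j$, for an absolute constant $C$. By Lemma 2 with $\eta=0$, the stored function is accurate once $81C\sqrt\theta\le\gamma/16$. This fixes $\theta$.

*Each cluster has its own seed.* Let $P_j=f_j(\mu_j)$. By (F3) and Markov's inequality, at least half of $S_j$ lies in $B(\mu_j,2\sigma_j\sqrt d)$. Center a seed at one of these points, with radius reaching its $\lceil M_0\rceil$th neighbor in $S_j$. This seed lies in $B(\mu_j,6\sigma_j\sqrt d)$, where $f_j\ge P_je^{-18d}$. By (F2), the integral of $f_j$ over it is at most $2M_0$. Its level is therefore at least $P_je^{-18d}/2\ge P_jn^{-\varepsilon}$.

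We prove two statements by induction over the seeds.

1. The stored functions are accurate for distinct clusters, which we call *found*.
2. Each cluster is found once its own seed has been processed.

When a seed $V$ of level $\lambda$ is reached, statement 2 implies that every unfound cluster has $P_j\le\lambda n^\varepsilon$. All points of such a cluster are eligible, since (F1) gives $F\le n^{\gamma/16-\gamma/2}P_j\le\lambda n^{-\gamma/8}$ at them. In contrast, an eligible point from the background or a found cluster has
$$f_{z_i}(x_i)\le n^{\gamma/16}F(x_i)<\lambda/4.\tag{9}$$

*Locating the seed.* Suppose $V$ is not skipped. By (F2), it contains an eligible point $x_i$ with $f_{z_i}(x_i)>\lambda/4$. By (9), this point belongs to an unfound cluster $l$, and $\lambda/4<P_l\le\lambda n^\varepsilon$.

Put $\tau=\sigma_l\sqrt{\varepsilon\log n}\ge\sigma_l\sqrt d$. These inequalities give $\|x_i-\mu_l\|\le2\tau$ and
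$$\mathrm{Vol}(V)\le M_0n^\varepsilon/P_l\le(2\pi\sigma_l^2)^{d/2}.$$
Comparison with an inscribed cube shows that $V$ has radius at most $2\tau$. Its center is thus within $4\tau$ of $\mu_l$.

Let $\Omega=B(\mu_l,\sigma_l\sqrt{(\gamma/2)\log n})$, on which $f_l\ge\lambda n^{-\gamma/4}/4$. By (F1), an observation in $\Omega$ from another component has $f_{z_i}(x_i)\ge\lambda n^{\gamma/4}/4$. It cannot come from an unfound cluster, and by (9) it is ineligible. So the eligible points in $\Omega$ are exactly the points of $S_l$ there.

*Growing the seed.* For enlargements of $V$ inside $\Omega$, (F2) shows that eligible counts are within one percent of the integrals of $f_l$. If the current ball has $\varphi_l$-measure at most $1/2$, then by (4) tripling multiplies its measure by at least $3/2$, so growth continues. If its radius is at least $8\tau$, it contains $B(\mu_l,4\sigma_l\sqrt d)$ and has measure at least $15/16$, so growth stops.

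Growth therefore stops at radius at most $24\tau$ and measure above $1/2$. By (8), all balls examined, including the $p$ further triplings, lie in $\Omega$. By (4), the final ball has measure at least $1-\theta$. By (F2) and (F3), it contains at least a $1-4\theta$ fraction of $S_l$. The stored function is thus accurate for $l$, which proves statement 1.

If $V$ is the own seed of an unfound cluster $j$, it contains at least $M_0$ eligible points of $S_j$ and is not skipped. Since $V\subset\Omega$, this forces $l=j$, which proves statement 2.

At the end, each cluster has exactly one accurate function. The margin $n^{\gamma/2}$ in (F1) exceeds the combined error factor $n^{\gamma/8}$, so the final assignment is exact. ∎
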